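\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\begin{document}
\title{Restricted isometry for segmented compressed sampling:\\ A short proof with one random test vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Taheri and Vorobyov that the extended Gaussian measurement matrix of segmented compressed sampling has the restricted isometry property. The dependence between reused sub-samples is handled by one application of H\"older's inequality. A single random test vector then takes the place of the usual covering argument, because a matrix that distorts one vector in an $S$-dimensional ball distorts a fraction $2\cdot3^{-S}$ of the ball at least half as much. No result on random matrices is assumed. The proof covers every number of additional samples at once, yields the original constants, and removes a side condition from the original theorem.
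\end{abstract}

\section{Introduction}
Compressed sampling (CS) recovers sparse signals from a small number of linear measurements. Its best-known guarantee is based on the restricted isometry property (RIP) of the measurement matrix \cite{CT}. In an analog-to-information converter, each measurement normally needs its own branch of mixer and integrator (BMI). Taheri and Vorobyov \cite{TV} proposed to read out every BMI several times per period and to recombine the readings into additional samples. The information carried by such correlated samples was later studied in \cite{FVJ}.

The main result of \cite{TV} is that the resulting extended matrix has the RIP. It is stated there as Theorem~2 for few additional samples and as Theorem~3 for many. The proof divides the rows into groups with independent entries, as had been done for Toeplitz matrices in \cite{Bajwa}, and applies Lemma~5.1 of \cite{BDDW} to each group. The smallest group then determines the bound. Rows are therefore moved between the groups to equalize their sizes, and Theorem~2 carries a side condition that makes this possible.

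Most of the work in that proof lies inside the cited lemma. It combines a tail bound for one vector with the construction of a net, a count of the net, and an approximation step from the net to the sphere. For quadratic forms a $1/4$-net suffices \cite[Lemmas~5.2 and~5.4]{Ver}, but the steps are the same. One can instead use the singular value bounds of \cite{DS}, which give better constants but rest on Gaussian comparison and concentration theorems.

In this paper, we prove both theorems from first principles. The argument is simpler in three respects. (i)~No rows are moved and no cases are distinguished, since H\"older's inequality produces the average group size directly. (ii)~No net is constructed and no vector is approximated. These steps are replaced by comparing the volumes of balls of radii one and three. (iii)~The only fact used about Gaussian vectors is that their coordinates along a unit vector are Gaussian, together with the chi-square moment generating function.

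The underlying ideas have earlier sources. Bounding the moment generating function of a dependent sum through its independent groups is the method of Hoeffding \cite{Hoef} and Janson \cite{Janson}. The chi-square calculation is the usual one from proofs of the Johnson--Lindenstrauss lemma \cite{DG}. Bounding a random supremum through the measure of the set where half of it is attained goes back to Salem and Zygmund \cite{SZ} (see also \cite[Ch.~6]{Kahane}), and Dixon \cite{Dixon} used a random vector to estimate an extreme eigenvalue. Averages over directions have also replaced nets in \cite{Zhiv}, by means of a variational inequality, and in \cite{LPC}, by means of estimates for Bessel functions. Our contribution is the elementary form of the averaging step in Lemma~\ref{lem:ball} and the resulting proof of the RIP.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:model} describes the extended matrix and recalls the statements of \cite{TV}. The RIP is established in Section~\ref{sec:rip}, and Section~\ref{sec:concl} concludes. The three appendices contain the complete proof.

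\section{Background}\label{sec:back}
{\it Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are natural. Throughout, $1\le S<N$, $0<\delta<1$, and
\[
C_0=\delta^2/16-\delta^3/48 .
\]

{\it RIP:} In the normalization of \cite{TV}, a real $K_e\times N$ matrix $\bPhi_e$ satisfies the RIP of order $S$ with constant $\delta$ if
\begin{equation}\label{eq:rip}
\frac{K_e}{N}(1-\delta)\|\bs x\|^2\le\|\bPhi_e\bs x\|^2\le\frac{K_e}{N}(1+\delta)\|\bs x\|^2
\end{equation}
for every $\bs x$ with at most $S$ nonzero entries. Let $(\bPhi_e)_{\cal T}$ consist of the columns indexed by ${\cal T}\subset\{1,\ldots,N\}$, and put
\begin{equation}\label{eq:A}
\bs A_{\cal T}=\frac{N}{K_e}(\bPhi_e)_{\cal T}^T(\bPhi_e)_{\cal T}-\bs I .
\end{equation}
For real and complex signals alike, the RIP says that $\|\bs A_{\cal T}\|\le\delta$ whenever $|{\cal T}|=S$.

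{\it Chi-square variables:} If a $k\times N$ matrix $\bs G$ has independent ${\cal N}(0,1/N)$ entries and $\bs x\in\mathbb R^N$ is a unit vector, then $\sqrt N\bs G\bs x$ has $k$ independent standard Gaussian entries. Hence
\begin{equation}\label{eq:chi}
E\bigl\{e^{tN\|\bs G\bs x\|^2}\bigr\}=(1-2t)^{-k/2},\qquad t<1/2 .
\end{equation}

\section{Segmented Compressed Sampling Model}\label{sec:model}
Let $\bPhi$ be a $K\times N$ matrix with independent ${\cal N}(0,1/N)$ entries, one row for each BMI. Cut its $k$-th row into $M$ segments $(\bs\phi_{k,1},\ldots,\bs\phi_{k,M})$ of equal length. Fixed permutations $\pi_1,\ldots,\pi_M$ of $\{1,\ldots,K\}$ define a permuted copy of $\bPhi$, whose $k$-th row is
\[
(\bs\phi_{\pi_1(k),1},\ldots,\bs\phi_{\pi_M(k),M}).
\]
The extended matrix $\bPhi_e$ is formed by appending such copies to $\bPhi$, the last one possibly incomplete, until $K_a$ rows have been added. It thus has $K_e=K+K_a$ rows in $n_p=\lceil K_e/K\rceil$ blocks:
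\begin{equation}\label{eq:blocks}
\bPhi_e=\bigl(\bPhi_1^T,\ldots,\bPhi_{n_p}^T\bigr)^T .
\end{equation}
The block $\bPhi_i$ has $K_i$ rows, where $K_i=K$ for $i<n_p$ and $K_{n_p}\le K$. We denote the average block size by
\[
\bar K=K_e/n_p .
\]

A permuted copy uses every entry of $\bPhi$ exactly once. Therefore, {\it each block by itself has independent ${\cal N}(0,1/N)$ entries}. We use nothing else about the construction, so the dependence between different blocks may be arbitrary.

To state the results of \cite{TV}, put
\begin{equation}\label{eq:constants}
\kappa=1+\frac{1+\log(12/\delta)}{\log(N/S)},\qquad
C_4=C_0-C_3\kappa,\qquad
C_4'=C_0-\frac{K_{n_p}}{K}\,C_3\kappa,
\end{equation}
where $0<C_3<C_0/\kappa$, so that $C_4'\ge C_4>0$. Theorems~2 and~3 of \cite{TV} are, respectively, the following statements.
\begin{itemize}
\item[(a)] Let $K_a\le K$ and
\begin{equation}\label{eq:side}
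\min\{K,K_a+M-1\}\le\lceil K_e/2\rceil .
\end{equation}
If $S\le C_3\lfloor K_e/2\rfloor/\log(N/S)$, then $\bPhi_e$ satisfies the RIP with probability at least $1-4e^{-C_4\lfloor K_e/2\rfloor}$.
\item[(b)] Let $K_a>K$. If $S\le C_3K_{n_p}/\log(N/S)$, then $\bPhi_e$ satisfies the RIP with probability at least $1-2(n_p-1)e^{-C_4'K}-2e^{-C_4K_{n_p}}$.
\end{itemize}

\section{RIP for the Extended Measurement Matrix}\label{sec:rip}
Two auxiliary results are needed. The first shows that, on a fixed vector, $\bPhi_e$ obeys the standard tail bound for $\bar K$ independent rows.

\begin{lemma}\label{lem:fixed}
Let $\bPhi_e$ be as in \eqref{eq:blocks}. For every fixed $\bs x\in\mathbb R^N$,
\[
\Pr\left\{\left|\frac{N}{K_e}\|\bPhi_e\bs x\|^2-\|\bs x\|^2\right|>\frac\delta2\|\bs x\|^2\right\}\le2e^{-C_0\bar K}.
\]
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

The second passes from a fixed vector to all vectors.

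\begin{lemma}\label{lem:ball}
Let $\bs A$ be a random real symmetric $S\times S$ matrix such that
$\Pr\{|\bs c^T\bs A\bs c|>\frac\delta2\|\bs c\|^2\}\le p$ for every fixed $\bs c\in\mathbb R^S$. Then
\[
\Pr\{\|\bs A\|>\delta\}\le3^Sp/2 .
\]
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

A union bound over the supports now gives the main result.

\begin{theorem}\label{thm:main}
For any $K_a$, any $M$, and any choice of the permutations,
\begin{equation}\label{eq:main}
\Pr\{\bPhi_e\text{ does not satisfy the RIP}\}\le\binom NS3^Se^{-C_0\bar K}.
\end{equation}
In particular, if $0<L\le\bar K$ and $S\le C_3L/\log(N/S)$, then
\begin{equation}\label{eq:final}
\Pr\{\bPhi_e\text{ satisfies the RIP}\}\ge1-e^{-C_4L}.
\end{equation}
Statements {\rm(a)} and {\rm(b)} follow, and {\rm(a)} holds without the condition \eqref{eq:side}.
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

\begin{remark}
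The formula for $C_4$ in \cite{TV}, reproduced in \eqref{eq:constants}, involves $N/S$. As there, it gives constants depending on $\delta$ alone when $N/S$ is bounded away from one. For example, if $S\le N/2$, then $\kappa\le\kappa_0=1+(1+\log(12/\delta))/\log2$, and $C_3=C_0/(2\kappa_0)$ gives $C_4\ge C_0/2$.
\end{remark}

{\bf Example 1:} Let $M=K$, as in \cite{FVJ}. Then \eqref{eq:side} fails for all $1\le K_a\le K-2$, so statement~(a) does not apply. Theorem~\ref{thm:main} covers this whole range with $L=K_e/2$.

{\bf Example 2:} Let $K_e=n_pK$ and let $\bs x$ be supported in one segment. Every $\bPhi_i\bs x$ is then a permutation of $\bPhi\bs x$, so $\|\bPhi_e\bs x\|^2/K_e=\|\bPhi\bs x\|^2/K$. The distortion of $\bs x$ is exactly that of $K=\bar K$ independent rows, however many copies are appended. Thus $\bar K$ cannot in general be replaced by $K_e$ in Lemma~\ref{lem:fixed}.

\section{Conclusion}\label{sec:concl}
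The RIP of the segmented measurement matrix has been derived from H\"older's inequality, a chi-square calculation, and a comparison of volumes. The single bound \eqref{eq:main} implies both RIP theorems of \cite{TV} with their stated constants. It depends on the extension only through the average block size. The separate analysis of empirical risk minimization in \cite{TV} has not been considered here.

\section*{Appendix A: Proof of Lemma 1}
We may assume that $\|\bs x\|=1$. Put $Q_i=N\|\bPhi_i\bs x\|^2$ and $Q=\frac1{n_p}\sum_iQ_i$, so that $Q/\bar K=\frac N{K_e}\|\bPhi_e\bs x\|^2$. For $t<1/2$, H\"older's inequality and \eqref{eq:chi} give
\[
E\{e^{tQ}\}\le\prod_{i=1}^{n_p}\bigl(E\{e^{tQ_i}\}\bigr)^{1/n_p}=(1-2t)^{-\bar K/2}.
\]
Let $\epsilon=\pm\delta/2$ and $t=\epsilon/(2+2\epsilon)$. By Markov's inequality and the Taylor bound $\log(1+\epsilon)\le\epsilon-\epsilon^2/2+\epsilon^3/3$, valid for all $\epsilon>-1$,
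\[
\Pr\{tQ\ge t(1+\epsilon)\bar K\}\le\bigl((1+\epsilon)e^{-\epsilon}\bigr)^{\bar K/2}
\le e^{-(\epsilon^2/4-\epsilon^3/6)\bar K}\le e^{-C_0\bar K}.
\]
Since $t$ has the sign of $\epsilon$, the two events so bounded are $Q/\bar K\ge1+\delta/2$ and $Q/\bar K\le1-\delta/2$. Adding their probabilities proves the lemma.

\section*{Appendix B: Proof of Lemma 2}
Fix a realization with $\|\bs A\|>\delta$, and let $\bs v$ be a unit eigenvector with eigenvalue $\pm\|\bs A\|$. Consider a point $\bs c$ of the unit ball centered at $2\bs v$, and write $\bs c=a\bs v+\bs w$ with $\bs w\perp\bs v$. Since $\|\bs w\|^2\le1-(a-2)^2$, we have
\[
a^2-3\|\bs w\|^2\ge(2a-3)^2\ge0,
\]
or, equivalently, $a^2-\|\bs w\|^2\ge\frac12\|\bs c\|^2$. Using $\bs v^T\bs A\bs w=0$ and $\bs c\ne\bs0$, we obtain
\[
|\bs c^T\bs A\bs c|\ge\|\bs A\|\,(a^2-\|\bs w\|^2)>\frac\delta2\|\bs c\|^2 .
\]
The same holds on the unit ball centered at $-2\bs v$. These two balls are disjoint, and together they fill a fraction $2\cdot3^{-S}$ of the ball of radius $3$ about the origin.

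Now draw $\bs c$ uniformly from the ball of radius $3$, independently of $\bs A$. Conditioning on $\bs A$ for the first inequality and on $\bs c$ for the second, we find
\[
2\cdot3^{-S}\,\Pr\{\|\bs A\|>\delta\}\le\Pr\Bigl\{|\bs c^T\bs A\bs c|>\frac\delta2\|\bs c\|^2\Bigr\}\le p,
\]
which is the claim.

\section*{Appendix C: Proof of Theorem 1}
By Lemma~\ref{lem:fixed}, applied to vectors supported on ${\cal T}$, each of the $\binom NS$ matrices $\bs A_{\cal T}$ in \eqref{eq:A} meets the hypothesis of Lemma~\ref{lem:ball} with $p=2e^{-C_0\bar K}$. The union bound gives \eqref{eq:main}.

Since $\binom NS\le(eN/S)^S$ and $3\le12/\delta$, the logarithm of the right-hand side of \eqref{eq:main} is at most
\[
\kappa S\log(N/S)-C_0\bar K\le(C_3\kappa-C_0)L=-C_4L .
\]
This proves \eqref{eq:final}. For (a), take $L=\lfloor K_e/2\rfloor$, which is at most $\bar K$ because $n_p\le2$. For (b), take $L=K_{n_p}$, which is at most $\bar K$ because the last block is the smallest.

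\end{document}
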